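# UNIQUENESS AND CONTINUITY IN DYNAMIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dynamic linear complementarity problem, or Skorokhod problem in the orthant, is specified by an $n\times n$ matrix $R$ with positive diagonal. We prove that it has exactly one solution for every continuous input if and only if $R$ is nonsingular and $n$ associated projections have joint spectral radius at most one. We also characterize the matrices whose solution map is single-valued and Lipschitzian. Finally, we show that in a certain fixed dimension no algorithm decides uniqueness, even for rational positive definite (nonsymmetric) matrices.

## SIGNIFICANCE AND EXPLANATION

Queueing networks and other constrained systems lead to complementarity problems whose data and unknowns are paths. For an ordinary linear complementarity problem, uniqueness for all data can be checked from finitely many determinants, and it implies Lipschitz continuity. For paths the situation has been much less clear. We give exact criteria for uniqueness and for Lipschitz continuity in every dimension. We then show that no finite test, valid for all matrices, can replace the first criterion.

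## 1. Introduction

This paper determines how much of the continuity theory of linear complementarity survives in continuous time. In this section we state the problem and review what is known. Section 2 characterizes uniqueness and Lipschitz continuity, and Section 3 uses the first characterization to prove undecidability.

Throughout, $R$ is a real $n\times n$ matrix with positive diagonal. The symbol $\|\cdot\|$ denotes the maximum norm of a vector, sequence or path, or the induced norm of a matrix. Inequalities and absolute values are taken entrywise.

An *input* is a continuous path $x:[0,1]\to\mathbb R^n$ with $x(0)\ge0$. A *solution* is a continuous path $y$, with $y(0)=0$ and nondecreasing components, such that

$$z:=x+Ry\ge0,\qquad \int_0^1 z_i\,dy_i=0\quad(1\le i\le n).\tag{1}$$

Let $S(x)$ be the set of solutions. We call (1) *well posed* if $S(x)$ has exactly one element for every input. Uniqueness thus refers to $y$; for nonsingular $R$ it is equivalent to uniqueness of $z$.

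The version of (1) with $N$ time steps asks for $y_1,\dots,y_N$ such that, with $y_0=0$,

$$z_k:=x_k+Ry_k\ge0,\qquad y_k-y_{k-1}\ge0,\qquad\langle z_k,y_k-y_{k-1}\rangle=0.\tag{2}$$

Its solution map is a polyhedral multifunction. By Robinson's theorem [15], that map is locally upper Lipschitzian everywhere, with one modulus. It is everywhere single-valued exactly when $R$ is a *P-matrix*, that is, when all principal minors are positive [6]. It is then Lipschitzian, and we write $\lambda_N$ for its least Lipschitz constant. Robinson's theorem does not say how $\lambda_N$ depends on $N$. We shall see that this dependence governs (1).

The method of Harrison and Reiman [9] shows that (1) is well posed if $R$ has unit diagonal and $|I-R|$ has spectral radius less than one. Mandelbaum [14] and Bernard and El Kharroubi [3] found P-matrices for which uniqueness fails. Bass and Burdzy [1] completed the classification for $n=2$. For general $n$ they treated the case of spectral radius one when the input is a Brownian path. Dupuis and Ishii [7] gave a geometric condition sufficient for Lipschitz continuity, which has become a standard hypothesis (see [13]). Krejčí and Vladimirov [12] gave a sufficient condition in terms of products of projections. To our knowledge, no exact matrix criterion for uniqueness has been published for $n\ge3$.

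Our criteria use the projections

$$G_iv:=v-\frac{(Rv)_i}{R_{ii}}\,e_i\qquad(1\le i\le n),$$

which are the single steps of the Gauss–Seidel method for $Rv=0$. A *trajectory* is a sequence $v_k=G_{i_k}v_{k-1}$, with the indices in any order. The joint spectral radius of the projections is

$$\hat\rho(R):=\lim_{k\to\infty}\ \max_{i_1,\dots,i_k}\|G_{i_k}\cdots G_{i_1}\|^{1/k},$$

and the limit is also the infimum over $k$. We shall show that only P-matrices give well-posed problems, and that the P-matrices fall into three classes.

| Projections | Modulus $\lambda_N$ | Problem (1) |
|---|---|---|
| All trajectories converge | Bounded | Well posed, and $S$ is Lipschitzian |
| $\hat\rho(R)\le1$, but some trajectory does not converge | Unbounded, but $O(N^n)$ | Well posed, and $S$ is continuous, but not upper Lipschitzian at some input |
| $\hat\rho(R)>1$ | At least exponential | Some Lipschitzian input has more than one solution |

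We use four published facts. The last three hold for every finite set of real square matrices.

* **(A)** If $R$ is a P-matrix, every input has a solution. On every interval, the oscillation of any solution is at most a constant, depending only on $R$, times that of the input [3].
* **(B)** If the joint spectral radius exceeds one, some product has an eigenvalue of modulus greater than one [2].
* **(C)** If the joint spectral radius is at most one and there is no nontrivial common invariant subspace, the set of all products is bounded (Barabanov's theorem; see [10, Ch. 2]).
* **(D)** If every trajectory converges, there is $L$ such that every trajectory satisfies $\sum_k\|v_k-v_{k-1}\|\le L\|v_0\|$ [16].

## 2. Continuity results

Dividing $x_i$ and the $i$th row of $R$ by $R_{ii}$ changes neither the solutions nor the $G_i$. In the proofs of this section we therefore assume $R_{ii}=1$.

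Let $y\in S(x)$ and $\bar y\in S(\bar x)$, and put $\xi=x-\bar x$ and $\eta=y-\bar y$. By using a multiple of $t+\sum_i(y_i(t)+\bar y_i(t))$ as the time variable, we may assume that $y$ and $\bar y$ are Lipschitzian. Since $\xi+R\eta=z-\bar z$, complementarity gives

$$(\xi+R\eta)_i\,\dot\eta_i\le0\quad\text{almost everywhere, for each }i.\tag{3}$$

The following converse is, for $\xi=0$, Mandelbaum's device [14].

**LEMMA 1:** *Let $\xi$ and $\eta$ be Lipschitzian paths that vanish at $0$ and satisfy (3). Then there are Lipschitzian inputs $x,\bar x$ vanishing at $0$, and solutions $y\in S(x)$ and $\bar y\in S(\bar x)$, with $x-\bar x=\xi$ and $y-\bar y=\eta$.*

PROOF: Let $z$ and $\bar z$ be the positive and negative parts of $\xi+R\eta$. Let $y$ and $\bar y$ be the integrals of the positive and negative parts of $\dot\eta$. Put $x=z-Ry$ and $\bar x=\bar z-R\bar y$. Complementarity follows from (3). ∎

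The inequality (3) and the lemma hold also for (2), with $\dot\eta$ replaced by $\eta_k-\eta_{k-1}$ and $\xi+R\eta$ evaluated at $k$. To use this, define a *perturbed trajectory* by

$$\eta_0=0,\qquad\eta_k=G_{i_k}\eta_{k-1}+\theta_ke_{i_k},\qquad|\theta_k|\le1.\tag{4}$$

Step $k$ changes only coordinate $i_k$, and it makes $(R\eta_k)_{i_k}=\theta_k$. The discrete form of (3) therefore holds with $\xi_k=-\theta_ke_{i_k}$. For a P-matrix it follows that

$$\|\eta_N\|\le\lambda_N\quad\text{for every perturbed trajectory.}\tag{5}$$

Inequality (3) allows many coordinates to move at once, and it does not restrict $\dot\eta_i$ when $(\xi+R\eta)_i=0$. The next lemma shows that the single-coordinate projections nevertheless control it.

**LEMMA 2:** *Suppose that $R$ is nonsingular and that the products of the $G_i$ are bounded. Then $R$ is a P-matrix, and there is a norm $\|\cdot\|_*$ such that*

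$$\|v+w\|_*\ge\|v\|_*\quad\text{whenever }(Rv)_iw_i\ge0\text{ for all }i.\tag{6}$$

PROOF: Let $\|v\|_*$ be the supremum of $\|Pv\|$ over all products $P$ of the $G_i$, including the empty one. Each $G_i$ is nonexpansive in this norm.

Fix a nonempty index set $J$. Let $E_J$ have columns $e_j$, $j\in J$, and put $\tau=1/(2|J|)$. The matrix

$$A:=I-\tau E_JE_J^TR=\tfrac12\Big(I+\frac1{|J|}\sum_{j\in J}G_j\Big)$$

is nonexpansive, and its eigenvalues lie in the disc with diameter $[0,1]$. Its restriction to $\mathbb R^J:=\operatorname{span}\{e_j\mid j\in J\}$ is $T:=I-\tau R_{JJ}$.

Suppose that $R_{JJ}p=0$. Since $R$ is nonsingular, there is $v$ with $E_J^TRv=p$. Then $A^kv=v-k\tau E_Jp$, so $p=0$. Thus $1$ is not an eigenvalue of $T$, and all eigenvalues of $T$ have modulus less than one. The eigenvalues of $R_{JJ}$ therefore have positive real parts, so $\det R_{JJ}>0$. Moreover,

$$A^k=I-\tau E_J\sum_{l<k}T^lE_J^TR\ \longrightarrow\ G_J:=I-E_JR_{JJ}^{-1}E_J^TR.$$

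Hence $G_J$ is nonexpansive. It annihilates $\mathbb R^J$ and fixes every $v$ with $(Rv)_J=0$. Put $G_\emptyset=I$.

Given $v,w$ as in (6), take $J=\{j\mid(Rv)_j=0\}$. For $i\notin J$ we have $w_ie_i=a_i(v-G_iv)$, where $a_i=w_i/(Rv)_i\ge0$. Thus

$$G_J(v+w)=\Big(1+\sum_{i\notin J}a_i\Big)v-\sum_{i\notin J}a_iG_JG_iv.$$

The left side has norm at most $\|v+w\|_*$, and the right side has norm at least $\|v\|_*$. ∎

**PROPOSITION 1:** *For a matrix $R$ with positive diagonal, the following are equivalent:*

(a) *Problem (1) is well posed.*

(b) *No Lipschitzian input has more than one solution.*

(c) *$R$ is nonsingular and $\hat\rho(R)\le1$.*

(d) *$R$ is a P-matrix and $\lambda_N=O(N^n)$.*

*When these hold, $S$ is continuous. For a P-matrix that does not satisfy them, $\lambda_N$ grows at least exponentially.*

PROOF: Clearly (a) implies (b).

*(b) implies (c).* If $Rv=0$ with $v\ne0$, then Lemma 1, with $\xi=0$ and $\eta(t)=tv$, contradicts (b).

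Suppose that $\hat\rho(R)>1$. By (B), some product $P$ has a complex eigenvector $u$ with eigenvalue $\mu$, where $|\mu|>1$. We may assume $\operatorname{Re}u\ne0$. The vectors $u_k=\operatorname{Re}(\mu^{-k}u)$ satisfy $Pu_{k+1}=u_k$. Applying the factors of $P$ one at a time gives a polygonal path from $u_{k+1}$ to $u_k$ of length $O(|\mu|^{-k})$. Together these paths form a path $\eta$ of finite length from $0$ to $u_0\ne0$, which we parametrize proportionally to arc length.

On a segment from $v$ to $G_iv$, only $\eta_i$ changes, and $(R\eta)_i$ moves monotonically to zero. Thus (3) holds with $\xi=0$, and Lemma 1 again contradicts (b).

*(c) implies (a) and (d).* First let $R$ be irreducible, meaning that the directed graph of its nonzero entries is strongly connected. Let $M\ne\{0\}$ be a subspace invariant under all $G_i$, and put $J=\{j\mid e_j\in M\}$. For $v\in M$ we have $(Rv)_ie_i\in M$, so $(Rv)_i=0$ for $i\notin J$. Nonsingularity gives $J\ne\emptyset$. Also $R_{ij}=0$ for $i\notin J$ and $j\in J$, so irreducibility gives $M=\mathbb R^n$. By (C),

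$$R\text{ nonsingular and irreducible},\quad\hat\rho(R)\le1\quad\Longrightarrow\quad\text{the products of the }G_i\text{ are bounded}.\tag{7}$$

Thus Lemma 2 applies. Let $\eta$ be the difference of two solutions for the same input, with time changed as before (3). By (3) and (6), for almost every $t$ and all $h>0$,

$$\|\eta(t)-h\dot\eta(t)\|_*\ge\|\eta(t)\|_*.$$

The Lipschitzian function $\|\eta(t)\|_*$ therefore has nonpositive derivative almost everywhere. Hence $\eta=0$.

For two solutions of (2), apply (6) with $v=\eta_k+R^{-1}\xi_k$ and $w=\eta_{k-1}-\eta_k$. This yields

$$\|\eta_k\|_*\le\|\eta_{k-1}\|_*+2\|R^{-1}\xi_k\|_*,$$

so $\lambda_N=O(N)$.

In general, order the indices so that $R$ is block lower triangular with irreducible diagonal blocks. The $G_i$ have the same triangular form, so each diagonal block of $R$ satisfies (c). Each block is therefore a P-matrix, and so is $R$. Existence follows from (A). Uniqueness follows one block at a time, since the earlier blocks only contribute to the input of the next. In (2), each block costs a factor $O(N)$, which proves (d).

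*(d) implies (c).* In (4) take $\theta_1=1$ and all later $\theta_k=0$. By (5), every column of every product of length $N$ has norm at most $\lambda_{N+1}$. Hence $\lambda_{N+1}\ge\hat\rho(R)^N/n$. This also proves the assertion about exponential growth.

Finally, assume (a)–(d) and let inputs $x^k$ converge uniformly to $x$. By (A) and the Arzelà–Ascoli theorem, their solutions form a relatively compact set. The conditions (1) pass to uniform limits, because the integrators are nondecreasing and uniformly bounded. Every limit point is therefore the unique solution for $x$. ∎

The link between (1) and products of projections is present in [12]. We understand that it was also studied in unpublished work of Kozyakin, Mandelbaum and Vladimirov, which we have not seen. The proof above needs no strict contraction of any kind, and for that reason it reaches the boundary cases.

**COROLLARY:** *Let $R$ be nonsingular with unit diagonal. If $|I-R|$ has spectral radius at most one, then (1) is well posed.*

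PROOF: By solving one block at a time, we may assume that $R$ is irreducible. The Perron–Frobenius theorem gives $u>0$ with $|I-R|u\le u$. Each $G_i$ is nonexpansive in the norm $\max_j|v_j|/u_j$, so $\hat\rho(R)\le1$. ∎

For nonsingular $R$, this extends the Brownian result of [1] to every continuous input.

We next ask when Robinson's estimate holds for a well-posed problem. We call $S$ *locally upper Lipschitzian* at $x$ if, for some $\lambda$, one has $\|S(\bar x)-S(x)\|\le\lambda\|\bar x-x\|$ for all inputs $\bar x$ near $x$.

**PROPOSITION 2:** *For a matrix $R$ with positive diagonal, the following are equivalent:*

(a) *Problem (1) is well posed and $S$ is Lipschitzian.*

(b) *Problem (1) is well posed and $S$ is locally upper Lipschitzian at every input, with a modulus that may depend on the input.*

(c) *$R$ is nonsingular and every trajectory converges.*

(d) *$R$ is a P-matrix and $\sup_N\lambda_N<\infty$.*

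(e) *There is a compact convex neighborhood $K$ of $0$ such that every outward normal $\nu$ to $K$ at a boundary point $v$ satisfies $\nu_i(Rv)_i\ge|\nu_i|$ for all $i$.*

PROOF: Condition (e) is unaffected by our row scaling, since $K$ may be dilated. We add a sixth condition:

(f) The set $\Omega$ of all points of all perturbed trajectories is bounded.

Clearly (a) implies (b). By (5), (d) implies (f).

*(f) implies (e).* Let $K$ be the closed convex hull of $\Omega$. It contains every $\pm e_i$, and

$$G_iK+[-1,1]e_i\subset K.\tag{8}$$

If $\nu$ is normal to $K$ at $v$, then (8) gives $\nu_i(\theta-(Rv)_i)\le0$ for $\theta=\pm1$. This is (e).

*(e) implies (a) and (d).* Let $g$ be the gauge of $K$, and consider two solutions with $\|\xi\|\le\delta$. At a time when $g(\eta)>\delta$, choose a subgradient $\nu$ of $g$ at $\eta$. It is normal to $K$ at $\eta/g(\eta)$, so $\nu_i(R\eta)_i\ge g(\eta)|\nu_i|$.

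Whenever $\nu_i\ne0$, the number $(\xi+R\eta)_i$ is therefore nonzero and has the sign of $\nu_i$. By (3), $\langle\nu,\dot\eta\rangle\le0$ at almost every such time, and so $g(\eta-h\dot\eta)\ge g(\eta)$ for $h>0$. Thus $g(\eta)$ has nonpositive derivative almost everywhere on the set where it exceeds $\delta$. It follows that $g(\eta)\le\delta$ throughout.

This gives uniqueness and a Lipschitz bound. Proposition 1 then gives existence and the P-property. For (2), the same argument shows that $g(\eta_k)>\delta$ implies $g(\eta_k)\le g(\eta_{k-1})$, which proves (d).

*(b) implies (f).* Suppose that $\Omega$ is unbounded. Interpolate a finite perturbed trajectory linearly, and let $-\xi_i(t)$ be the point of $[-1,1]$ nearest to $(R\eta(t))_i$. During step $k$, the number $(R\eta)_{i_k}$ moves monotonically to $\theta_k\in[-1,1]$, so (3) holds. For each $j\ge1$, Lemma 1 thus supplies inputs $x^j,\bar x^j$ vanishing at $0$ and solutions $y^j,\bar y^j$ with

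$$\|x^j-\bar x^j\|\le1,\qquad\|y^j-\bar y^j\|\ge j.$$

Choose $\varepsilon_j>0$ with $\varepsilon_j(1+\|y^j\|+\|z^j\|)\le2^{-j}$. On the first half of $[1-2^{1-j},1-2^{-j}]$, let $z$ and the increment of $y$ follow $\varepsilon_jz^j$ and $\varepsilon_jy^j$, with time rescaled. On the second half, keep $y$ constant and bring $z$ linearly to zero. Both paths extend continuously to $t=1$, and $y$ is the solution for $x:=z-Ry$.

Now replace $x^j$ by $\bar x^j$ on the $j$th first half only, and keep the change in the input constant afterward. Solutions are unique on initial subintervals, because a stopped solution solves the stopped input. Hence the solution changes by at least $j\varepsilon_j$, while the input changes by at most $\varepsilon_j\to0$. This contradicts (b) at $x$.

We have now shown that all the conditions other than (c) are equivalent.

*(c) implies (f).* Let $\ell(v)$ be the supremum of the lengths of the trajectories starting at $v$. By (D) it is a finite seminorm. It is a norm because $\ell(v)\ge\|Rv\|$. Also

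$$\ell(G_iv)\le\ell(v)-\|G_iv-v\|.$$

In particular the products are bounded, and $R$ is a P-matrix by Lemma 2.

Call a finite word of indices a *$J$-sweep* if the set of its letters is $J$. Suppose that a $J$-sweep, started at $v\in\mathbb R^J$, produces a trajectory of length $\tau$. Each $j\in J$ is used at some point $v'$ with $\|v'-v\|\le\tau$ and $|(Rv')_j|\le\tau$. Hence $|(Rv)_j|\le(1+\|R\|)\tau$. Since $R_{JJ}$ is nonsingular, $\tau\ge\gamma\ell(v)$ for some $\gamma\in(0,1)$ depending only on $R$. Every $J$-sweep therefore contracts $\ell$ on $\mathbb R^J$ by the factor $1-\gamma$.

We show by induction on $|J|$ that the perturbed trajectories with indices in $J$ are uniformly bounded. The case $J=\emptyset$ is trivial. Otherwise, cut the index word into successive minimal $J$-sweeps and a remainder that omits some index of $J$. Each piece, without its last letter, uses a proper subset of $J$. By the induction hypothesis, each piece acts on $\mathbb R^J$ as an affine map whose constant term is uniformly bounded. The linear part contracts by $1-\gamma$ for a sweep and is nonexpansive for the remainder. Summing a geometric series completes the induction.

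*(f) implies (c).* Since (f) implies (d), $R$ is nonsingular. By (8), the support function $s$ of $K$ satisfies

$$s(G_i^Tp)+|p_i|\le s(p).$$

As $G_i^Tp-p=-p_iR^Te_i$, every trajectory of the $G_i^T$ has finite length. The matrices $(R^T)^{-1}G_i^TR^T$ are the projections belonging to $R^T$. Thus (f) for $R$ implies (c) for $R^T$, and hence (f) for $R^T$. Repeating the argument gives (c) for $R$. ∎

Condition (e) is the Dupuis–Ishii condition for the set $RK$, and our proof that it suffices is theirs [7]. The sufficiency of (c) is essentially in [12]. Proposition 2 adds that both conditions are necessary, even for the weak property (b).

As an illustration, take $n=2$ with unit diagonal, and put $r=R_{12}R_{21}$. Repeating a projection has no effect, and each pair of alternating steps after the first step multiplies the vector by $r$. Thus (1) is well posed exactly when $-1\le r<1$, in agreement with [1]. It has a single-valued Lipschitzian solution map exactly when $-1<r<1$. At $r=-1$ the solution map is continuous, but Robinson's estimate fails at some input.

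## 3. Application to the decision problem

We now show that the criterion of Proposition 1 cannot be replaced by a finite test. By the Corollary, a nonsingular matrix with $\sum_{j\ne i}|R_{ij}|\le R_{ii}$ for all $i$ gives a well-posed problem. Any fixed relaxation of this inequality already makes the question undecidable.

**PROPOSITION 3:** *There is an integer $n$ with the following property. For each fixed $\kappa>0$, no algorithm decides whether (1) is well posed for rational $n\times n$ matrices $R$ satisfying*

$$\langle v,Rv\rangle>0\quad(v\ne0),\qquad\sum_{j\ne i}|R_{ij}|\le(1+\kappa)R_{ii}\quad(1\le i\le n).\tag{9}$$

Blondel and Tsitsiklis [5] proved that it is undecidable whether the joint spectral radius of a general pair of matrices is at most one. Kozyakin [11] had earlier found an algebraic obstruction for desynchronized systems. Here the matrices must be the coordinate projections of a single $R$, and they may be applied in any order. The main task is to show that unintended orders cannot produce growth. The undecidability theorem of Gamarnik and Katz [8] concerns a different property of (1), its long-run stability.

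As in [5], we start from probabilistic automata. By [4], there is a fixed $m$ for which the following question is undecidable:

> Given rational $m\times m$ matrices $A_1,A_2$ and rational vectors $p,q$, is $\langle q,Ap\rangle>0$ for some finite, possibly empty, product $A$ of $A_1$ and $A_2$?

This is the strict threshold problem for two letters; since the matrices in [4] are stochastic, the threshold can be absorbed into $q$. Call an instance *positive* if the answer is yes, and *negative* otherwise.

Put $d=1+14(m+1)$. Let $\mathbf 1\in\mathbb R^d$ be the vector of ones, and let $\Pi=\mathbf 1\mathbf 1^T/d$. For $\sigma\in\{0,1\}$ consider

$$\Phi_\sigma(h,h^-):=\big(1-\tfrac\beta4\big)\Pi h+\tfrac\beta4\Pi h^-+Ch+\sigma D(h+h^-),$$

where

$$0<\beta<1,\qquad\|C\|,\|D\|\le\frac{\beta}{200d}.\tag{10}$$

Under (10) all coefficients of the linear map $\Phi_\sigma$ are positive, so it preserves order. Storing a computation in a small perturbation of $\Pi$ is a standard device for probabilistic automata, due to Turakainen.

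**LEMMA 3:** *Given an instance and a rational $\beta\in(0,1)$, one can compute rational $C,D$ satisfying (10) such that the sequences*

$$h_{-1}=h_0=\mathbf 1,\qquad h_{t+1}=\Phi_{\sigma_t}(h_t,h_{t-1})\tag{11}$$

*behave as follows. If the instance is positive, some choice of the $\sigma_t$ makes $h_t$ unbounded. If it is negative, then $h_t\le(1+\beta)\mathbf 1$ for every choice and every $t$.*

PROOF: Describe $h\in\mathbb R^d$ by its mean $c$ and by the coordinates of $h-\Pi h$ in a fixed rational basis of $\ker\Pi$. Group the latter into fourteen slots $s^j=(\alpha^j,w^j)\in\mathbb R\times\mathbb R^m$. In these coordinates define

$$C(c;s^1,\dots,s^{14})=\varepsilon\,(0;0,s^1,\dots,s^{13}),$$

$$D(c;s^1,\dots,s^{14})=\varepsilon\,\big(\langle q,w^{14}\rangle;\ (c,\ \alpha^8p+A_1w^{10}+A_2w^{12}),\ 0,\dots,0\big),$$

where $\varepsilon>0$ is rational and small enough for (10). In (11) we have $h_t\ge0$ and

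$$c_{t+1}=\big(1-\tfrac\beta4\big)c_t+\tfrac\beta4c_{t-1}+r_t,\qquad r_t:=\varepsilon\sigma_t\langle q,w_t^{14}+w_{t-1}^{14}\rangle.\tag{12}$$

By induction, every $\alpha_t^j$ is nonnegative, and every $w_t^j$ is a nonnegative combination of vectors $Ap$. In a negative instance this gives $r_t\le0$, so $c_t\le1$ and $\|h_t\|\le d$. Then (10) and (11) give $h_{t+1}\le(1+\beta)\mathbf 1$.

Now suppose that $\langle q,Ap\rangle>0$ for $A=A_{j_l}\cdots A_{j_1}$. Take $\sigma_t=1$ exactly at $t=0$ and at later times separated by the periodically repeated gaps

$$8,\quad8+2j_1,\quad\dots,\quad8+2j_l,\quad14.$$

The slot $s_t^j$ vanishes unless $t\ge j$ and $\sigma_{t-j}=1$. All gaps are even, and any two add up to at least $16$. Hence, when a gap of length $g$ ends at time $t$, the only nonzero slot of $h_t$ is $s_t^g$, and all even-numbered slots of $h_{t-1}$ vanish.

The gap $8$ therefore loads a positive multiple of $p$ into $w^1$. The following gaps apply $A_{j_1},\dots,A_{j_l}$, up to powers of $\varepsilon$. At the end of a period that began at time $\tau$, the number $r_t$ is a fixed power of $\varepsilon$ times $(c_\tau+c_{\tau-1})\langle q,Ap\rangle$. At all other times $r_t=0$. By (12), $c_t\ge1$ always, and $c_t+\frac\beta4c_{t-1}$ increases by at least a fixed positive amount in each period. ∎

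PROOF OF PROPOSITION 3: Let $n=5d$, and split a vector of $\mathbb R^n$ into five blocks $H,U,V,X,Y\in\mathbb R^d$. Given $\beta$, to be fixed shortly, take $C,D$ from Lemma 3 and put

$$W=\tfrac12(I+\Pi),\qquad E=4W^{-1}(C+D)W^{-1},\qquad F=4W^{-1}DW^{-1}.$$

Since $W^{-1}=2I-\Pi$ has norm at most $3$, (10) gives $\|E\|+\|F\|\le\beta$ and $\beta\Pi+F\ge0$. Let $B$ be the matrix whose block rows are the right sides of the assignments

$$\begin{aligned}
H&\leftarrow-\tfrac14(\Pi U+\Pi V+WX+\Pi Y),\\
U&\leftarrow WH,\\
V&\leftarrow WH,\\
X&\leftarrow(\Pi+E)U-(\beta\Pi+F)V,\\
Y&\leftarrow\Pi V-\beta\Pi U.
\end{aligned}\tag{13}$$

Let $\Lambda$ be diagonal with entries $4,2,2,1,1$ on the five blocks, and define $R:=\Lambda(I-B)$. The diagonal blocks of $B$ vanish. Thus $G_i$ *updates* coordinate $i$ according to (13) and leaves the other coordinates alone.

*Choice of $\beta$.* Let $B_0$ be obtained from (13) by setting $\beta$, $E$ and $F$ to zero. Then $\|B-B_0\|\le2\beta$. The matrix $|B_0|$ is stochastic and irreducible, and its nonzero entries are at least $1/(8d)$.

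The diagonal of $\Lambda$ is an invariant measure for $|B_0|$. By Jensen's inequality, $B_0$ is nonexpansive in the norm $\langle v,\Lambda v\rangle^{1/2}$. Hence $\langle v,\Lambda(I-B_0)v\rangle\ge0$, with equality only if $B_0v=v$. That equation gives $U=V=WH$, $X=Y=\Pi H$ and $H=-\Pi H$, so $v=0$. Thus $\Lambda(I-B_0)$ is positive definite.

Fix a rational $\beta>0$, independent of the instance, such that

$$2\beta\le\kappa,\qquad(24d)^{10}\beta<\tfrac12,$$

and such that $\Lambda(I-B')$ is positive definite whenever $\|B'-B_0\|\le2\beta$. Then $R$ is computable from the instance, is irreducible, and satisfies (9). By Proposition 1 and (7), it remains to prove that the products of the $G_i$ are bounded exactly when the instance is negative.

*Positive instances.* Start with $H=h$ and $U=V=-Wh^-$. Substitution in (13) shows that updating whole blocks in the order $V,Y,U,X,H$ gives $H=-\Phi_0(h,h^-)$. The order $U,X,V,Y,H$ gives $H=-\Phi_1(h,h^-)$. In both cases we end with $U=V=Wh$, so the state has its initial form with all signs reversed. Every sequence (11) is therefore realized, up to alternating signs, along a trajectory. By Lemma 3, the products are unbounded.

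*Negative instances.* We show that every product has norm at most $2$. Otherwise there is a finite trajectory $v(0),\dots,v(N)$ with

$$\max_k\|v(k)\|=1,\qquad\|v(0)\|<\tfrac12.$$

We shall trace its large coordinates backward in time. Put $\delta_r=(24d)^r\beta$. Call a number *$r$-large* if it is at least $1-\delta_r$, and call a vector $r$-large if all its entries are. For $r\le10$, an $r$-large number exceeds $1/2$. We use the following observation repeatedly.

> $(*)$ Suppose that $sv_i(k)$ is $r$-large, where $s=\pm1$ and $r\le9$. Then coordinate $i$ was updated at or before time $k$. At the last such time $l$, the number $s\operatorname{sgn}(B_0)_{ij}\,v_j(l)$ is $(r+1)$-large whenever $(B_0)_{ij}\ne0$.

Indeed, an update occurred because $\|v(0)\|<1/2$. Since $v_i(k)=(Bv(l))_i$,

$$\sum_j|(B_0)_{ij}|\,\big(1-s\operatorname{sgn}(B_0)_{ij}\,v_j(l)\big)\le\delta_r+2\beta\le3\delta_r.$$

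Every term is nonnegative and every nonzero weight is at least $1/(8d)$. This proves $(*)$.

Call a time $k$ a *crest* if a coordinate of $H$ is updated at time $k$ and one of $\pm H(k)$ is $7$-large. We claim that each crest $k$ has a predecessor $k^-<k$, at which a coordinate of $H$ is updated and $H$ has the opposite sign in every coordinate, with these properties:

(i) $U(k)=V(k)=WH(k^-)$.

(ii) If some entry of $|H(k)|$ is $r$-large, where $r\le7$, then $|H(k^-)|$ is $(r+2)$-large.

(iii) If $k^-$ is also a crest, with predecessor $k^{--}$, then $|H(k)|\le\Phi_\sigma(|H(k^-)|,|H(k^{--})|)$ for some $\sigma$.

By symmetry we may assume $H(k)<0$. Let $k_j\le k$ be the time of the last update of $H_j$, so that $k=\max_jk_j$. By $(*)$, the blocks $U,V,X,Y$ are $8$-large at every time $k_j$.

Let $l$ be the last time before $k$ at which any coordinate of $U$ or $V$ is updated. By $(*)$, $H(l)$ is $9$-large. Since $H_j$ is negative from $k_j$ to $k$, we have $l<k_j$ for every $j$. Define $k^-$ to be the last time before $l$ at which a coordinate of $H$ is updated. By $(*)$ again, this time exists, and all coordinates of $U,V,X,Y$ are negative at $k^-$.

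Put $h=H(k^-)=H(l)$ and $a=Wh$. Every update of a coordinate of $U$ or $V$ between $k^-$ and $k$ occurs by time $l$, so it writes the corresponding entry of $a$. Each such coordinate changes sign between $k^-$ and $k_j$. Hence $U(k_j)=V(k_j)=a$ for all $j$, which proves (i). For (ii), apply $(*)$ first to the given coordinate of $H$, and then to the coordinate updated at time $l$.

To prove (iii), put $h^-=|H(k^{--})|$ and $a^-=Wh^-$. By (i) for the crest $k^-$, we have $U(k^-)=V(k^-)=-a^-$. Between $k^-$ and $k$, each coordinate of $U$ and $V$ thus changes value exactly once, from its entry in $-a^-$ to its entry in $a$.

The value of a coordinate of $X$ at time $k_j$ was written after $k^-$. By $(*)$, it was written at a moment when $U$ was positive, and hence equal to $a$. Likewise, the value of a coordinate of $Y$ at time $k_j$ was written after $k^-$, at a moment when $V=a$. There are now two cases.

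If the block $V$ becomes equal to $a$ before $U$ does, then all these values of $X$ were written with $U=V=a$. Since $U\ge-a^-$ throughout, for every $j$ we have

$$X(k_j)=(\Pi+E)a-(\beta\Pi+F)a,\qquad Y(k_j)\le\Pi a+\beta\Pi a^-.$$

Otherwise all these values of $Y$ were written with $U=V=a$. Since $V\ge-a^-$ throughout and $\beta\Pi+F\ge0$, for every $j$ we have

$$X(k_j)\le(\Pi+E)a+(\beta\Pi+F)a^-,\qquad Y(k_j)=(1-\beta)\Pi a.$$

Substituting in the update of $H_j$ gives (iii), with $\sigma=0$ in the first case and $\sigma=1$ in the second.

We can now obtain the contradiction. Some coordinate of the trajectory has modulus one. At most two applications of $(*)$ lead from it to a time at which one of $\pm H$ is $2$-large. Going back to the last update of $H$ gives a crest $t_0$ with $|H(t_0)|$ $2$-large. By (ii), its predecessor $t_1$ is a crest.

Suppose that $t_0>\dots>t_j$ are successive crests, where $j\ge1$, and put

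$$\mu=\max\{\|H(t_{j-1})\|,\|H(t_j)\|\}.$$

The maps $\Phi_\sigma$ are linear and preserve order. By (iii) and Lemma 3, therefore,

$$|H(t_0)|\le(1+\beta)\mu\mathbf 1.$$

Hence $\mu\ge(1-\delta_2)/(1+\beta)\ge1-\delta_3$. One or two applications of (ii) show that $|H|$ is $7$-large at the predecessor of $t_j$, which is therefore a crest too. We obtain an infinite decreasing sequence of times in a finite trajectory. This contradiction completes the proof. ∎

By Proposition 1, it is equally undecidable, for the matrices (9), whether Robinson's modulus $\lambda_N$ grows polynomially or exponentially with the number of time steps. We have not tried to minimize the dimension in Proposition 3, and we do not know whether the Lipschitz property of Proposition 2 is decidable. Our results concern uniqueness for all inputs, so they do not rule out almost sure uniqueness for Brownian inputs when $\hat\rho(R)>1$.
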